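# A SHORT CONVERGENCE PROOF FOR AN INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of a corrected form of Osborne's convergence theorem for the affine scaling method. Under his assumptions the iterates converge to a vertex. This vertex is optimal, and a subsequence of the multiplier estimates tends to a Kuhn-Tucker vector, provided that either the vertex is nondegenerate, or each step has scaled length at most 1 or goes at most 2/3 of the way to the boundary. An exact example shows that the theorem is false without some such proviso.

## 1. Introduction

The affine scaling method of Dikin [2] and Barnes [1] solves a linear program by minimizing the objective over a succession of ellipsoids. Osborne [7, Theorems 2.2 and 2.3] studies it when the iterates are strictly feasible, the radii are bounded, and certain scaled normal matrices have bounded inverses. He asserts that the iterates converge to a vertex, and that

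(a) this vertex is optimal;

(b) some subsequence of the multiplier estimates tends to a Kuhn-Tucker vector; and

(c) at a nondegenerate vertex the whole sequence does so, with a second order error.

The argument for (a) and (b) in [7] shows that each active multiplier estimate is non-negative infinitely often. It then uses the stronger property that they are all non-negative at the same iterations. At a degenerate vertex this inference fails, and **for long steps (a) and (b) are false as printed**. Convergence to a non-optimal vertex was discovered by Mascarenhas [5], and was extended by Terlaky and Tsuchiya [9] to step fractions above about 0.91. It is checked below that Osborne's assumptions do not prevent it.

The following is proved here under those assumptions, with the radii understood to be bounded away from zero as well:

(i) for steps of any length, convergence to a vertex, and all of (a), (b), (c) if that vertex is nondegenerate; and

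(ii) at any vertex, (a) and (b) if each step has radius at most 1 or goes at most 2/3 of the way to the boundary.

Item (ii) includes the whole range of radii for which Lemma 2.1 of [7] guarantees feasibility. The exact step fraction at which (a) first fails is not determined.

The nondegenerate case goes back to Dikin (see [14]). For degenerate problems, Tsuchiya [12] proved optimality for radius 1/8 using a local form of Karmarkar's potential [4], and Tsuchiya and Muramatsu [13] reached the step fraction 2/3. Dikin and Roos [3] treated radius 1 for homogeneous problems. The closest earlier proofs are the simplifications of [13] by Monteiro, Tsuchiya and Wang [6] and by Saigal [8]. These prove more about the multipliers, namely convergence to the analytic centre of the dual optimal face. Saigal also obtains optimality slightly beyond 2/3 from a single dual feasible cluster point. That idea and the local potential are both borrowed here.

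The simplification comes from applying a product inequality to the *positive* active multipliers only. If one active multiplier is left out, the potential has a factor to spare and grows by a fixed ratio. As the potential is bounded, this cannot happen at every late step. Errors therefore need only tend to zero. No preliminary rate of convergence, summation of error terms, or study of near equality in the potential estimate is required. The same argument covers all radii up to 1, for which no earlier proof on general degenerate problems is known to the writer.

Section 2 contains the complete proof and uses no result from the papers cited. Section 3 discusses the assumptions, and Section 4 gives the counterexample.

## 2. Convergence of the interior point method

Consider

$$\min c^Tx\quad\text{subject to}\quad Ax\ge b, \tag{2.1}$$

where $A$ is $n\times p$ of rank $p$ with rows $a_i^T$, $c\ne0$, and the minimum is finite. Norms are Euclidean, and $D(z)$ is the diagonal matrix with diagonal $z$. The iteration index $k$ is omitted where possible.

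Given $x^{(k)}$ with residual $y=Ax^{(k)}-b>0$, and a radius $R=R^{(k)}>0$, the next iterate solves

$$\min c^Tx\quad\text{subject to}\quad \|D(1/y)A(x-x^{(k)})\|\le R. \tag{2.2}$$

Put

$$d=x^{(k)}-x^{(k+1)},\qquad w=D(1/y)Ad,\qquad \Delta=\max_i w_i,\qquad \xi=\min_i y_i .$$

The new residuals are $r_i=y_i(1-w_i)$, so $\Delta$ is the fraction of the distance to the boundary covered by the step. The Kuhn-Tucker conditions, which are necessary and sufficient for (2.2), say that for some $\gamma>0$

$$c=A^Tu,\qquad u_i=\gamma w_i/y_i,\qquad \|w\|=R. \tag{2.3}$$

The numbers $u_i=\gamma(y_i-r_i)/y_i^2$ are the multiplier estimates of [7]. Taking the scalar product with $d$ gives

$$c^Td=\gamma R^2. \tag{2.4}$$

The assumptions of [7] are as follows (see Remark 3.1 for the lower bound in A2).

**A1.** Every iterate is strictly feasible, that is, $w_i<1$ always.

**A2.** There are constants with $0<R_0\le R^{(k)}\le R_1$.

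**A3.** The inverses of the matrices $A^TD(\xi/y)^2A$ are bounded. Equivalently, for some constant $C$,

$$\|h\|\le C\xi\,\|D(1/y)Ah\|\qquad\text{for all }h\text{ and }k. \tag{2.5}$$

**Theorem 2.1.** *Under A1–A3, $\gamma\to0$ and $x^{(k)}$ converges to a vertex $\hat x$. Let $\sigma$ index the constraints active at $\hat x$, and put $\delta_k=c^T(x^{(k)}-\hat x)$. Then $u$ is bounded, and*

$$\delta_k\ge\gamma R^2>0,\qquad \|x^{(k)}-\hat x\|=O(\delta_k),\qquad u_i=O(\gamma^2)\quad(i\notin\sigma). \tag{2.6}$$

**Proof.** By (2.5), $\|d\|=O(\xi)$. By (2.3), $\|c\|\le\|A\|\gamma R/\xi$, so $\xi=O(\gamma)$. By (2.4), $\gamma=O(c^Td)$, and $c^Td=O(\|d\|)$. Thus $\|d\|$, $\xi$, $\gamma$ and $c^Td$ all have the same order.

The decrements $c^Td$ are positive and have a finite sum. Hence $\gamma\to0$, $\xi\to0$, and the iterates converge. Summing from $k$ onwards gives the first two parts of (2.6). Also $\|u\|\le\gamma R/\xi=O(1)$. For $i\notin\sigma$, $y_i$ is bounded away from zero, so $u_i=\gamma a_i^Td/y_i^2=O(\gamma^2)$.

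Finally, if $A_\sigma h=0$ then the right side of (2.5) is $O(\xi)$, so $h=0$. Thus $A_\sigma$ has rank $p$ and $\hat x$ is a vertex. ∎

The next inequality is needed only at a degenerate vertex. Its first case is in substance the estimate of [13]. The second uses a standard reduction to vectors with two distinct entries.

**Lemma 2.1.** *Let $w_1,\dots,w_q\in(0,1)$ and $\theta=\sum w_i^2/\sum w_i$. If $\max w_i\le 2/3$ or $\sum w_i^2\le1$, then*

$$\prod_{i=1}^q(1-w_i)\ \ge\ \frac{(1-\theta)^q}{1+\theta}. \tag{2.7}$$

**Proof.** For $v>-1$,

$$\log(1+v)=v-\kappa(v)v^2,\qquad \kappa(v)=\int_0^1\frac{s\,ds}{1+sv}, \tag{2.8}$$

and $\kappa$ is decreasing.

*Case $\max w_i\le2/3$.* Define $v_i$ by $1+v_i=(1-w_i)/(1-\theta)$. The identity $\sum w_i(\theta-w_i)=0$ becomes $\sum v_i=\frac{1-\theta}{\theta}\sum v_i^2$. Since $\theta\le2/3$, both $1$ and $1+v_i$ are at least $1/(3(1-\theta))$. So

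$$\kappa(v_i)\le\tfrac32(1-\theta)\le(1-\theta)/\theta .$$

Then (2.8) gives $\sum\log(1+v_i)\ge0$, which implies (2.7).

*Case $\sum w_i^2\le1$.* The result is trivial for $q=1$, so let $\ell=q-1\ge1$. Let $\mu$ be the mean of the $w_i$, define $\tau\ge0$ by $\sum(w_i-\mu)^2=q\ell\tau^2$, and put

$$\alpha=\mu+\ell\tau,\qquad t=\mu-\tau .$$

The $q$-vector $(\alpha,t,\dots,t)$ has the same sum and sum of squares as $w$. From $\sum w_i^2<(\sum w_i)^2$ we get $\tau<\mu$, and hence $0<t\le\theta\le\alpha<1$. Cauchy's inequality, applied to the other $\ell$ deviations from the mean, gives

$$(w_i-\mu)^2\le\ell\,\{q\ell\tau^2-(w_i-\mu)^2\},$$

so $w_i\le\alpha$ (the Laguerre-Samuelson bound).

In (2.8) put $1+v=(1-z)/(1-t)$ and replace $\kappa$ by its value at $z=\alpha$. This produces a quadratic $P$ with $P(z)\le\log(1-z)$ for $z\le\alpha$, and with equality at $t$ and $\alpha$. Since $\sum P(w_i)=P(\alpha)+\ell P(t)$,

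$$\prod(1-w_i)\ge(1-\alpha)(1-t)^\ell. \tag{2.9}$$

The definition of $\theta$ reads $\ell t(\theta-t)=\alpha(\alpha-\theta)$. Consequently

$$\theta(1-\alpha^2)-t(1-\alpha\theta)=(\theta-t)(1-\alpha^2-\ell t^2)\ge0,$$

and so $t(1-\theta)\le\theta(1-\alpha^2)\le\alpha(1-\alpha)(1+\theta)$. By Bernoulli's inequality,

$$\Big(\frac{1-t}{1-\theta}\Big)^{\ell}\ge1+\frac{\alpha(\alpha-\theta)}{t(1-\theta)}\ge\frac1{1+\theta}\Big(1+\frac{\alpha-\theta}{1-\alpha}\Big)=\frac{1-\theta}{(1+\theta)(1-\alpha)} .$$

With (2.9) this gives (2.7). ∎

A *Kuhn-Tucker vector* at $\hat x$ is a vector $\bar u\ge0$ that vanishes outside $\sigma$ and satisfies $A^T\bar u=c$. The step condition to be used is:

**S.** For each sufficiently large $k$, either $R^{(k)}\le1$ or $\Delta^{(k)}\le2/3$.

**Theorem 2.2.** *Assume A1–A3, and suppose that $|\sigma|=p$ or that S holds. Then*

(a) *$\hat x$ is optimal;*

(b) *a subsequence of $u^{(k)}$ converges to a Kuhn-Tucker vector $\bar u$; and*

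(c) *if $|\sigma|=p$, the Kuhn-Tucker vector is unique and $u^{(k)}-\bar u=O\big((\gamma^{(k)})^2\big)$.*

**Proof.** Part (a) follows from (b), since for feasible $x$

$$c^T(x-\hat x)=\sum_{i\in\sigma}\bar u_i(a_i^Tx-b_i)\ge0.$$

*Suppose $|\sigma|=p$.* Then $A_\sigma$ is invertible, so exactly one $\bar u$ vanishing outside $\sigma$ satisfies $A^T\bar u=c$. From $A^T(u-\bar u)=0$ and (2.6), $u-\bar u=O(\gamma^2)$. If $\bar u_i<0$ for some $i\in\sigma$, then eventually $w_i<0$ and $y_i$ increases, contrary to $y_i\to0$. This proves (b) and (c).

*Suppose S holds.* Since $u$ is bounded and tends to zero outside $\sigma$, it suffices to show that

$$u_\sigma^{(k)}>0\quad\text{for infinitely many }k. \tag{2.10}$$

Let $m=|\sigma|$. For $i\in\sigma$ we have $y_i=a_i^T(x^{(k)}-\hat x)=O(\delta_k)$, so the potential

$$\Pi_k=\prod_{i\in\sigma}\frac{y_i^{(k)}}{\delta_k}$$

is bounded.

Write $\delta_j=\sum_i u_i^{(k)}a_i^T(x^{(j)}-\hat x)$ for $j=k$ and $j=k+1$. By (2.6) the terms with $i\notin\sigma$ are $o(\delta_j)$. Therefore

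$$\gamma\sum_\sigma w_i=(1+o(1))\,\delta_k,\qquad \gamma\sum_\sigma w_i(1-w_i)=(1+o(1))\,\delta_{k+1}. \tag{2.11}$$

As $\delta_k\ge\gamma R_0^2$, for large $k$ we have $\sum_\sigma w_i\ge R_0^2/2$. So $J=\{i\in\sigma:w_i>0\}$ is non-empty, and

$$\theta:=\frac{\sum_Jw_i^2}{\sum_Jw_i}\ \ge\ \frac1m\sum_Jw_i\ \ge\ \frac{R_0^2}{2m}.$$

Passing from $J$ to $\sigma$ can only increase the sum of squares and decrease the sum, which stays positive. Hence (2.11) gives

$$\delta_{k+1}/\delta_k\le(1+o(1))(1-\theta).$$

If (2.10) fails, then $|J|\le m-1$ for all large $k$. The factors $1-w_i$ with $i\in\sigma\setminus J$ are at least 1. Lemma 2.1, applied to $J$, then gives

$$\frac{\Pi_{k+1}}{\Pi_k}=\Big(\frac{\delta_k}{\delta_{k+1}}\Big)^m\prod_\sigma(1-w_i)\ \ge\ \frac{1+o(1)}{(1-\theta)^m}\cdot\frac{(1-\theta)^{m-1}}{1+\theta}=\frac{1+o(1)}{1-\theta^2}.$$

Since $\theta$ is bounded away from zero, $\Pi_k\to\infty$. This contradiction proves (2.10). ∎

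## 3. Notes on the assumptions

**Remark 3.1.** Theorem 2.1 of [7] calls the radii "bounded" and deduces from (2.4) that $\sum\gamma^{(k)}$ converges. This uses the lower bound in A2, which cannot simply be dropped. If $R^{(k)}=2^{-k-1}$ for $k\ge0$, all residuals stay between two positive constants, so A1 and A3 hold but the boundary is never approached. A fixed step fraction supplies the lower bound, because $R\ge\Delta$.

**Remark 3.2.** Under A1, A2 and S, the iterates converge to an optimal point (not necessarily a vertex) even without A3. The only further ingredient is the estimate $\|d\|=O(c^Td)$ of Tseng and Luo [11]. It follows from an orthant argument of the kind used by Todd [10].

By (2.3) and Cauchy's inequality, $g=d/c^Td$ minimizes $\|D(1/y)Ah\|$ subject to $c^Th=1$. Choose a closed orthant $K$ containing $Ag$. The polyhedron $\{h:c^Th=1,\ Ah\in K\}$ contains no line. So $g=g'+g''$, where $g'$ is a convex combination of its vertices, $c^Tg''=0$ and $Ag''\in K$. Then $|a_i^Tg|=|a_i^Tg'|+|a_i^Tg''|$ for every $i$, and minimality forces $g''=0$. There are finitely many orthants, so $g$ is bounded, which is the estimate.

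Convergence, $\gamma\to0$ and (2.6) now follow as before, and these are all that the proof of (2.10) takes from Theorem 2.1. Along the iterations in (2.10), every feasible $x$ satisfies

$$c^T(x-\hat x)=\sum_\sigma u_i(a_i^Tx-b_i)+o(1)\ge o(1),$$

so $\hat x$ is optimal.

## 4. A numerical counterexample

The following example satisfies A1–A3 and has $\Delta=0.95$, the value chosen for the main experiments in [7]. It follows the symmetric zigzag construction of [5] and [9], with data chosen so that it can be checked by hand.

Minimize $x_1+x_2$ over $x\in\mathbb R^3$ subject to the constraints in Table 4.1, each repeated $N$ times.

**Table 4.1.** The step from $(1,0,0)$ to $(0,\tfrac14,0)$.

| constraint | $N$ | $y$ | $r$ | $w$ | $Nw/y$ |
|---|---|---|---|---|---|
| $5x_1+x_2+440x_3\ge0$ | 25 | 5 | 1/4 | 19/20 | 19/4 |
| $x_1+5x_2+440x_3\ge0$ | 25 | 1 | 5/4 | −1/4 | −25/4 |
| $2x_1+x_2+x_3\ge0$ | 704 | 2 | 1/4 | 7/8 | 308 |
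| $x_1+2x_2+x_3\ge0$ | 704 | 1 | 1/2 | 1/2 | 352 |
| $-x_3\ge-1$ | 1 | 1 | 1 | 0 | 0 |

Weighting the constraint normals by the last column and adding gives $\frac{1971}{2}(1,1,0)$. So (2.3) holds with $\gamma=2/1971$ and $R=\|w\|$. The step therefore solves (2.2), and it has $\Delta=19/20$.

The first four constraints are homogeneous and are permuted by exchanging $x_1$ and $x_2$. The last has $w=0$ on any step in the plane $x_3=0$. The same calculation thus applies at every iteration, and

$$x^{(k)}=4^{-k}(1,0,0)\quad(k\text{ even}),\qquad x^{(k)}=4^{-k}(0,1,0)\quad(k\text{ odd}).$$

These points are strictly feasible and $R$ is constant, so A1 and A2 hold. The first four normals span $\mathbb R^3$ and have $\xi/y_i\ge1/5$, so A3 holds.

The limit is the vertex $0$, with objective value $0$. However, the last three constraints give $3(x_1+x_2)\ge-2x_3\ge-2$, and the unique optimum is $(-\frac13,-\frac13,1)$, with value $-\frac23$. Thus (a) and (b) both fail. The multiplier estimates of the first two constraints are each positive infinitely often, but never at the same iteration.

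## References

[1] E. R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems", *Math. Prog.* **36** (1986) 174–182.

[2] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming", *Soviet Math. Dokl.* **8** (1967) 674–675.

[3] I. I. Dikin and C. Roos, "Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case", *J. Optim. Theory Appl.* **95** (1997) 305–321.

[4] N. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

[5] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999", *SIAM J. Optim.* **7** (1997) 34–46.

[6] R. D. C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm", *Ann. Oper. Res.* **47** (1993) 443–482.

[7] M. R. Osborne, "An interior point method for linear programming", *J. Austral. Math. Soc. Ser. B* **31** (1990) 367–378.

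[8] R. Saigal, "A simple proof of a primal affine scaling method", *Ann. Oper. Res.* **62** (1996) 303–324.

[9] T. Terlaky and T. Tsuchiya, "A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm", *Appl. Math. Optim.* **40** (1999) 287–314.

[10] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm", *Oper. Res.* **38** (1990) 1006–1018.

[11] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm", *Math. Prog.* **56** (1992) 301–319.

[12] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems", *Math. Prog.* **52** (1991) 377–404.

[13] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems", *SIAM J. Optim.* **5** (1995) 525–551.

[14] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm", *Contemp. Math.* **114** (1990) 109–119.
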